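# Counting the Warps: The Query Cost of DTW-Certified Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly detectors in safety-critical systems need robustness guarantees, and Dynamic Time Warping (DTW) is a natural threat model for time series. The existing DTW certificate for Gaussian-smoothed detectors uses the Keogh envelope and returns radius zero on long, rough inputs. We ask whether this is a weakness of the envelope or a limit on every way of certifying the same detector. We answer by estimating the least number of base-model evaluations that any sound, adaptive procedure needs. For every input and every fixed warping window, we give an explicit formula for the logarithm of this number, up to constant factors. For noisy inputs with $T$ samples and $C$ channels, the answer is sharp and holds for all windows. With $T^\beta$ evaluations, for non-integer $\beta>0$, the supremum of certifiable squared radii is half the sum of the $\lceil\beta\rceil$ smallest squared increments. A fixed radius costs $\exp(\Theta(T^{2/(C+2)}\log T))$ evaluations, and we identify the leading constant. The envelope certificate needs $\exp(\Omega(T))$.

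## 1 Introduction

Randomized smoothing turns an arbitrary model into one whose robustness can be certified by evaluating it on noisy inputs [1, 2]. Its usual guarantee is a Euclidean ball. This is a poor fit for time series, where a shift by one sample can preserve the signal and still move it a long Euclidean distance. Attacks built on DTW exploit this mismatch [3].

Liu, Alpcan, Leckie and Erfani [4] obtain a DTW certificate for a Gaussian-smoothed anomaly detector by fitting a DTW ball inside the certified Euclidean ball. Their radius vanishes unless the Euclidean radius exceeds the total slack of the Keogh envelope. On noisy data this slack is at least of order $\sqrt T$. They suggest tighter DTW lower bounds and better sampling as future improvements.

Both suggestions lead to one question. *Given the input, how many evaluations of the base model does it take to certify DTW radius $e$, by any method?* A certifier need not use an envelope or a single Euclidean ball, and it may query anywhere.

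We show that the answer depends on the smallest increments of the input and on the roughness between them. An attacker can cheaply merge two nearly equal neighbours, which shifts the following samples. The attacker then chooses where the shift ends. The certifier must pay for each such choice that remains visible through the smoothing noise, and this accounts for the cost of warping.

Our contributions are the following.

- **A formula for every input.** Theorem 3.3 determines the logarithm of the query cost, up to constants, for every fixed window. Theorem D.1 approximates it within $O(\log T)$, in polynomial time, for arbitrary windows.
- **Sharp laws for noisy inputs.** Theorem 3.4 shows that each factor of $T$ in queries buys exactly one more increment. It also gives the exact asymptotic exponent at a fixed radius.
- **A certifier attaining these bounds.** It draws a random warp before adding noise. We compare it with the envelope certificate, whose radius formula we also correct.

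## 2 Related Work

**DTW Lower Bounds.** The Keogh bound [5] and its refinements [6, 7] were designed to prune similarity searches. Liu et al. [4] use it for certification, and theirs is the closest work to ours. Our lower bounds apply to every refinement of their method that treats the base model as a black box.

**Certified Robustness.** Cohen et al. [2] give the tight Euclidean certificate for Gaussian smoothing and note that large radii need many samples. Chiang et al. [8] introduce percentile smoothing. Li et al. [9] certify low-dimensional transformations by smoothing around sampled transformed inputs. Ettedgui et al. [10] study certificates that use several noise distributions. Our upper bounds follow these ideas, with a sampling distribution designed for warps. Known barriers for $\ell_p$ certificates concern the size of the noise [11, 12]. Ashtiani et al. [13] study query-limited certification of the robust loss. To our knowledge, the query cost of a DTW certificate has not been studied.

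**Coding and Metric Entropy.** Lemma 3.1 adapts standard comparisons between mixtures, Hellinger affinity and covering numbers [14, 15, 16]. The new work is to evaluate these quantities for DTW balls. We encode gaps in the manner of Elias [17], and Appendix D adapts Littlestone's mistake trees [18].

## 3 The Query Cost of DTW Certification

### 3.1 Problem Setup

**Distance Metrics.** An input is $x=(x_1,\dots,x_T)$ with $x_i\in\mathbb R^C$ and $T\ge2$. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms on $\mathbb R^C$ and $\mathbb R^{T\times C}$. An *alignment path* runs from $(1,1)$ to $(T,T)$ by steps $(1,1)$, $(1,0)$ and $(0,1)$. Its cells $(i,j)$, with row $i$ and column $j$, satisfy $|i-j|\le w$. Here $1\le w\le T$ is the warping window. Define

$$\mathrm{DTW}(x,y)^2=\min_\pi\sum_{(i,j)\in\pi}|x_i-y_j|^2,\qquad \mathcal B=\{y:\mathrm{DTW}(x,y)\le e\}.$$

The letter $e$ always denotes the radius, and logarithms are natural.

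**Smoothed Detector.** Let $f$ be a measurable anomaly score with threshold $\gamma$. Let $P_y=\mathcal N(y,\sigma^2I)$, with density $p_y$. As in the default setting of [4], the detector raises an alarm at $y$ when

$$\sup\{u:P_y(f\le u)\le 1/2\}>\gamma.$$

Put $E=\{z:f(z)\le\gamma\}$. There is an alarm if $P_y(E)<1/2$ and none if $P_y(E)>1/2$. We certify alarms; the benign label is handled by exchanging $E$ with its complement. Write $\mathrm{err}(f)=\sup_{y\in\mathcal B}P_y(E)$.

**Certification Goal.** A *certifier* knows $x,e,w,\sigma,\gamma$. It evaluates $f$ at no more than $N$ points, chosen adaptively and possibly at random, and then accepts or abstains. Its running time is unrestricted. Fix $\alpha\in(0,1/3]$, on which all constants may depend. A certifier is *sound* if it accepts with probability at most $\alpha$ whenever some $y\in\mathcal B$ raises no alarm.

The *query cost* $N^*$ is the least $N$ for which a sound certifier accepts at least one $f$ with probability at least $2/3$. A lower bound on $N^*$ therefore applies to every detector, however robust it is. Our upper bounds accept all detectors of small error.

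### 3.2 Theoretical Analysis of the Query Cost

We first reduce the query cost to Euclidean geometry and describe the warps in $\mathcal B$. We then state the two main theorems.

**From Queries to Geometry.** The following lemma is proved in Appendix A.

**Lemma 3.1.**

(a) *Let $Y,Y'$ be independent and identically distributed on a finite subset of $\mathcal B$. Put $\kappa=\mathbb E\exp(-\|Y-Y'\|^2/8\sigma^2)$. Then $N^*\ge1/(864\kappa)$.*

(b) *Suppose there is a probability distribution on finitely many centres such that every $y\in\mathcal B$ is within distance $\rho\sigma$ of a centre of mass at least $1/M_0$. Then a sound certifier with $N\le M_0\exp(O(1+\rho^2))$ queries accepts every $f$ with $\mathrm{err}(f)\le1/(3N)$, with probability at least $2/3$. With $O(TC\log(2+e/\sigma))$ times as many queries, the condition $\mathrm{err}(f)\le1/4$ suffices.*

**Cuts and Roughness.** Define the squared increments and a clock by

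$$a_i=|x_{i+1}-x_i|^2,\qquad \tau_j=\sum_{i<j}\min(a_i/\sigma^2,1).$$

A nonempty set $S=\{s_1<\dots<s_k\}\subseteq\{1,\dots,T-1\}$ cuts the series into *pieces* $\{s_l+1,\dots,s_{l+1}\}$ for $0\le l\le k$, where $s_0=0$ and $s_{k+1}=T$. The *roughness* of piece $l$ is $\lambda_l=\tau_{s_{l+1}}-\tau_{s_l+1}$. Call $S$ *affordable* if $\sum_{i\in S}a_i\le2e^2$. Set $H(\emptyset)=0$ and

$$H(S)=\sum_{l=0}^k\log(1+\lambda_l),\qquad \Lambda=\max_{S\text{ affordable}}H(S).$$

A path *merges* $i$ if it takes a step $(i,j)\to(i+1,j)$.

**Lemma 3.2.** *Let a path align $x$ and $y$ at cost at most $e^2$. Let $S$ be its set of merges, let $\phi(j)$ be its first row in column $j$, and put $u_j=\phi(j)-j$.*

(a) *We have $\|y-x\circ\phi\|\le e$. If $u_{j+1}>u_j$, then $\phi(j)\in S$.*

(b) *Every subset of $S$ without consecutive integers is affordable. Moreover, $\sum_{i\in S}a_i\le4e^2$ and $H(S)\le2\Lambda$.*

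(c) *At most $\binom{T+|S|-1}{|S|}$ paths have merge set $S$.*

*Proof.* (a) The cells $(\phi(j),j)$ lie on the path, which gives the norm bound. If $\phi(j)\notin S$, the step from this cell enters column $j+1$. Hence $\phi(j+1)\le\phi(j)+1$.

(b) The two cells of a merge cost $|x_i-y_j|^2+|x_{i+1}-y_j|^2\ge a_i/2$. Non-consecutive merges use disjoint cells, which proves the first claim. In particular, the even and odd elements of $S$ form two affordable sets. The piece of $S$ following $s_l$ is contained in the piece following $s_l$ in its parity class. The first piece of $S$ is the first piece for the class of $s_1$. This assignment is injective, so $H(S)\le H(S_{\rm even})+H(S_{\rm odd})\le2\Lambda$.

(c) The path ends on the diagonal, so it has exactly $|S|$ steps of type $(0,1)$. It is determined by $S$ and the multiset of rows in which these steps occur. ∎

**Every Input.** The score $\Lambda$ measures the cost of warping. The term $e^2/\sigma^2$ below is the cost already present for a Euclidean ball.

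**Theorem 3.3 (Query Cost of an Arbitrary Series).** *There are constants $c,c'>0$, depending only on $\alpha$, such that for all $T,C,x,w,\sigma$ and $0\le e\le\sigma\sqrt{TC}$,*

$$c\Big(1+\Lambda+\frac{e^2}{\sigma^2}\Big)\le1+\log N^*\le c'w^3\Big(1+\Lambda+\frac{e^2}{\sigma^2}\Big).$$

*Proof sketch.* The complete proof is in Appendix B. After each affordable cut, the attacker can end the shift at about $1+\lambda_l$ distinguishable positions, independently for different cuts. Lemma 3.1(a) then gives the lower bound. Conversely, the offset $u$ cannot increase away from merges, so it has few changes between them. Encoding these changes on the clock $\tau$ gives the centres for Lemma 3.1(b). ∎

**Noisy Inputs.** Fix $C$ and an integer $L$, and let $T\to\infty$. Call a random input *noisy* if its increments $\xi_i=x_{i+1}-x_i$ satisfy three conditions:

- They are $L$-dependent.
- Each $\xi_i$, and each pair $(\xi_i,\xi_j)$ with $i\ne j$, has a density bounded by $L$.
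- The density $\zeta_i$ of $\xi_i$ is $L$-Lipschitz, and $\zeta_i(0)\ge1/L$.

Examples include Gaussian random walks and any signal with bounded increments observed in Gaussian white noise. Let $a_{(1)}\le a_{(2)}\le\cdots$ be the sorted squared increments, and let $v_C$ be the volume of the unit ball in $\mathbb R^C$. Put

$$e_k^2=\frac12\sum_{i=1}^ka_{(i)},\qquad \theta=\frac{v_C}{T}\sum_{i<T}\zeta_i(0),\qquad K=(\theta T)^{\frac2{C+2}}\Big(\frac{2(C+2)e^2}{C}\Big)^{\frac C{C+2}}.$$

**Theorem 3.4 (Sharp Laws for Noisy Series).** *For a noisy input, each statement below holds with probability tending to one, simultaneously for all windows $1\le w\le T$.*

(a) *Fix $\sigma>0$ and an integer $k\ge0$. Then $N^*=T^{k+o(1)}$ for all $e\in[e_k,e_{k+1})$.*

(b) *Fix $\sigma,e>0$. Then*
$$\log N^*=\Big(\frac C{C+2}+o(1)\Big)K\log T.$$

(c) *Fix $e>0$. Then $\log N^*\ge c\min(K,T/\sigma^2)-O(1)$ for all $\sigma>0$, where $c>0$ depends only on $C,L,e$.*

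*Proof sketch.* The complete proof is in Appendix C. Small increments are rare and scattered. The budget pays for $k$ merges in (a) and $(1+o(1))K$ merges in (b). Each merge leaves a free choice among about $T$ or $T/K$ endpoints, respectively. Counting paths gives the matching upper bounds. ∎

By (a), for non-integer $\beta>0$ the supremum of radii certifiable with $T^\beta$ queries is exactly $e_{\lceil\beta\rceil}$, with probability tending to one. For univariate standard white noise, (b) reads

$$\log N^*=\Big(\frac13+o(1)\Big)\Big(\frac{6e^2}{\pi}\Big)^{1/3}T^{2/3}\log T.$$

Neither law involves $\sigma$ or $w$. To leading order in the exponent, a window of one sample costs as much as unconstrained DTW.

### 3.3 Certifier Implementation

**Sample a warp, then add noise.** The certifier of Lemma 3.1(b) repeatedly draws a centre, adds Gaussian noise and evaluates $f$. It accepts if all votes are alarms. For Theorem 3.3, a centre is a copy of $x$ whose offset changes at random positions, with heavy-tailed gaps on the clock $\tau$. The deployed detector is unchanged, since warps are used only to certify it.

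**Compute $\Lambda$.** Round the value $\log(1+\lambda)$ of each possible piece down to a multiple of $1/T$. This changes $H$ by at most $1$ and leaves $O(T^2)$ possible totals. A dynamic program can store the least cost for each last cut and each total. It finds $\Lambda$ within an additive $1$ in $O(T^4+TC)$ operations.

## 4 Comparison with the Envelope Certificate

The comparison in this section is analytical. As in [4], let $\Delta_i$ be the vector of channel-wise maxima of $|x_j-x_i|$ over $|j-i|\le w$. Put $R^2=\sum_i|\Delta_i|^2$ and $\Delta_{\max}=\max_i|\Delta_i|$.

**The envelope radius needs a correction.** Lemma 3.2(a) gives $\|y-x\|\le R+\mathrm{DTW}(x,y)$. A Euclidean radius $r>R$ therefore certifies DTW radius $r-R$. Theorem 3.3 of [4] states the larger radius $\sqrt{\Delta_{\max}^2+r^2-R^2}-\Delta_{\max}$, which can fail. Take $w=1$ and

$$x=(0,0,1,1,2,2,3,3,4,4),\qquad y=(0,3,1,4,2,5,3,6,4,4).$$

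Here $R^2=8$ and $\Delta_{\max}=1$, so $r=\sqrt{32}$ would certify radius $4$. The path $(1,1),(2,1),(3,2),\dots,(10,9),(10,10)$ shows that $\mathrm{DTW}(x,y)\le4$, yet $\|y-x\|=6>r$. The linear score $f(z)=\langle z-x,y-x\rangle/6$ with $\gamma=5.8$ meets that theorem's hypothesis and changes its decision at $y$. The correction does not affect the threshold $r>R$.

**Sampling warps lowers the exponent.** Even unanimous votes on $N$ samples around $x$ give only $r=\sigma\Phi^{-1}(\alpha^{1/N})\le\sigma\sqrt{2\log N}$, where $\Phi$ is the standard normal distribution function. Since $R^2\ge\sum_ia_i$, a positive envelope radius requires $\log N\ge\sum_ia_i/(2\sigma^2)$. The table compares logarithmic query counts for fixed $w$ and $\sigma$. Its first row uses $\Lambda\le\tau_T$.

| Input | Radius | Envelope certificate | This work |
|---|---|---|---|
| Piecewise constant, $n\ge1$ jumps of height $J$ | $0<e\le\sigma$ | $\Omega(nJ^2)$ | $O(n)$ for every $J$ |
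| Noisy | $e_k<e<e_{k+1}$ | $\Omega(T)$ | $(k+o(1))\log T$ |
| Noisy | fixed $e>0$ | $\Omega(T)$ | $\Theta(T^{2/(C+2)}\log T)$ |

**Polynomial budgets require heavy noise.** By Theorem 3.4(c), certifying a fixed radius on a noisy input with polynomially many queries requires $\sigma=\Omega(\sqrt{T/\log T})$. When $R^2=O(T)$, noise of this order suffices, by Lemma 3.1(b) with the single centre $x$. In this regime no tighter DTW bound or adaptive sampler can reduce the order of noise needed by the envelope method.

## 5 Conclusion and Limitations

The cost of certifying a Gaussian-smoothed detector under DTW is set by the cuts an attacker can afford and the roughness of the pieces between them. This gives a formula for every input at a fixed window, and sharp asymptotics for noisy inputs at all windows.

The lower bounds concern isotropic Gaussian smoothing with black-box access to $f$. For general inputs and growing windows, our bounds differ by a factor $O(\min(w^3,\log T))$. We count evaluations of $f$ and make no running-time claim for the certifiers. Tolerating error $1/4$ costs an extra factor of about $TC$ in our construction. This leaves Theorem 3.4(b) unchanged, but matters at the polynomial scale of Theorem 3.4(a).

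## References

1. M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.
2. J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
3. T. Belkhouja, Y. Yan, J. R. Doppa. Dynamic time warping based adversarial framework for time-series domain. IEEE TPAMI, 2022.
4. S. Liu, T. Alpcan, C. Leckie, S. Erfani. Fortifying time series: DTW-certified robust anomaly detection. arXiv:2605.07690.
5. E. Keogh, C. A. Ratanamahatana. Exact indexing of dynamic time warping. Knowledge and Information Systems, 2005.
6. D. Lemire. Faster retrieval with a two-pass dynamic-time-warping lower bound. arXiv:0811.3301.
7. Z. Chao et al. A new lower bounding paradigm and tighter lower bounds for elastic similarity measures. arXiv:2603.14899.
8. P.-Y. Chiang et al. Detection as regression: Certified object detection by median smoothing. NeurIPS, 2020.
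9. L. Li et al. TSS: Transformation-specific smoothing for robustness certification. ACM CCS, 2021.
10. R. Ettedgui et al. Towards evading the limits of randomized smoothing: A theoretical analysis. arXiv:2206.01715.
11. A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. ICML, 2020.
12. G. Yang et al. Randomized smoothing of all shapes and sizes. ICML, 2020.
13. H. Ashtiani, V. Pathak, R. Urner. Black-box certification and learning under adversarial perturbations. ICML, 2020.
14. D. Haussler, M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. Annals of Statistics, 1997.
15. Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Annals of Statistics, 1999.
16. J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
17. P. Elias. Universal codeword sets and representations of the integers. IEEE Transactions on Information Theory, 1975.
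18. N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning, 1988.

## A Proof of Lemma 3.1

**(a)** Put $\bar p=\mathbb Ep_Y$, $M=1/(144\kappa)$ and $A_y=\{p_y>M\bar p\}$. Markov's inequality gives $\Pr(z\in A_Y)\le1/M$ for every $z$.

Outside $A_y$ we have $p_y\le\sqrt{Mp_y\bar p}$. Also $\int\sqrt{p_yp_{y'}}=\exp(-\|y-y'\|^2/8\sigma^2)$. By Cauchy–Schwarz,

$$\mathbb E\,P_Y(A_Y^c)\le\sqrt M\int\sqrt{\bar p}\;\mathbb E\sqrt{p_Y}\le\sqrt{M\kappa}=\frac1{12}.$$

Thus $P_Y(A_Y)>1/2$ with probability at least $5/6$.

Suppose a sound $N$-query certifier accepts $f$ with probability at least $2/3$. Let $f_Y$ equal $\gamma-1$ on $A_Y$ and $f$ elsewhere. By soundness, $f_Y$ is accepted with probability at most $\alpha+1/6\le1/2$.

Run the certifier on $f$ and $f_Y$ with the same random choices. The runs agree unless the run on $f$ queries $A_Y$. That run is independent of $Y$, so this has probability at most $N/M$. Hence $2/3\le1/2+N/M$, and $N\ge1/(864\kappa)$.

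**(b)** Move each centre to a nearest point of the compact set $\mathcal B$. This at most doubles the covering distance. Let $Q$ be the law of a random centre plus $\mathcal N(0,\sigma^2I)$ noise, with density $\bar p$. Put $M=M_0\exp(2\rho^2+4\rho)$.

Each $y\in\mathcal B$ has a centre $\mu$ with $s=\|y-\mu\|/\sigma\le2\rho$ and $\bar p\ge p_\mu/M_0$. Under $P_y$, the variable $\log(p_y/p_\mu)$ has law $\mathcal N(s^2/2,s^2)$. Hence $P_y(p_y\le M\bar p)\ge\Phi(2)>0.97$. The quantity $m_y=\int_E\min(p_y,M\bar p)$ therefore satisfies

$$P_y(E)-0.03\le m_y\le\min\{P_y(E),\,MQ(E)\}.$$

Draw $N=\lceil3M\log(1/\alpha)\rceil$ points from $Q$, and accept if none lies in $E$. If some $y\in\mathcal B$ raises no alarm, then $Q(E)\ge0.47/M$, so the test is sound. If $\mathrm{err}(f)\le1/(3N)$, then $Q(E)\le1/(3N)$, so the test accepts with probability at least $2/3$.

For the last claim, take a maximal $\sigma/10$-separated set $\mathcal Z\subseteq\mathcal B$. There are at most $4^T$ nondecreasing maps $\phi$. Lemma 3.2(a) and a volume comparison give $|\mathcal Z|\le4^T(1+20e/\sigma)^{TC}$.

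Using one sample of size $N$ from $Q$, estimate each $m_y$, $y\in\mathcal Z$, by averaging $1_E\min(p_y/\bar p,M)\in[0,M]$. Accept if all estimates are at most $1/3$.

Moving $y$ by $\sigma/10$ changes $P_y(E)$ by at most $0.04$. So if some point of $\mathcal B$ raises no alarm, some $y\in\mathcal Z$ has $m_y\ge0.43$. If $\mathrm{err}(f)\le1/4$, all $m_y\le1/4$. By Chernoff's bound, each relevant estimate falls on the wrong side of $1/3$ with probability $\exp(-\Omega(N/M))$. Thus $N=O(M\log(|\mathcal Z|/\alpha))$ suffices. ∎

## B Proof of Theorem 3.3

### B.1 Lower Bound

**Lemma B.1.** *There is an absolute constant $c_1>0$ such that, for all $e,w,\sigma$ and every affordable set $S$ of size $k\ge1$,*

$$\log N^*\ge\sum_{l=1}^k\max\Big\{c_1\log(1+\lambda_l),\ \log\frac{1+\lambda_l}{35}\Big\}-\log864.$$

*Proof.* For $1\le l\le k$, choose an endpoint $t_l$ in piece $l$. Define

$$y_j=\begin{cases}(x_j+x_{j+1})/2,&j\in S,\\x_{j+1},&s_l<j<t_l\text{ for some }l\ge1,\\x_j,&\text{otherwise.}\end{cases}$$

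Consider the path that, for each $l$, follows the diagonal to $(s_l,s_l)$, steps to $(s_l+1,s_l)$, continues diagonally to $(t_l,t_l-1)$ and steps to $(t_l,t_l)$. It finishes along the diagonal and stays within window $1$. Column $s_l$ costs $a_{s_l}/2$, and the other columns cost nothing. Hence $y\in\mathcal B$.

Two choices $t_l<t'_l$ differ by $x_{j+1}-x_j$ at each $j$ with $t_l\le j<t'_l$. Therefore

$$\|y-y'\|^2\ge\sigma^2\sum_l|\tau_{t_l}-\tau_{t'_l}|.$$

Choosing the endpoints independently gives $\kappa\le\prod_l\kappa_l$, where $\kappa_l=\mathbb E\exp(-|\tau_{t_l}-\tau_{t'_l}|/8)$.

The clock has steps of size at most $1$. A greedy selection in piece $l$ therefore finds $n>\lambda_l/2$ points whose clock values are at least $1$ apart. Taking $t_l$ uniform on them gives $\kappa_l\le n^{-1}\sum_{m\in\mathbb Z}\exp(-|m|/8)\le17/n$. Together with $\kappa_l\le1$, this yields $\kappa_l\le35/(1+\lambda_l)$.

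If $1+\lambda_l\ge35^2$, that bound is at most $(1+\lambda_l)^{-1/2}$. Otherwise, taking $t_l$ uniform on the two ends of the piece gives $\kappa_l=(1+\exp(-\lambda_l/8))/2\le(1+\lambda_l)^{-c_1}$ for a small absolute $c_1\le1/2$. Use the better choice in each piece and apply Lemma 3.1(a). ∎

Reversing time gives the same bound with pieces $0,\dots,k-1$. Averaging the two bounds yields $\log N^*\ge c_1\Lambda/2-\log864$.

Next let $Y-x$ have independent coordinates $\pm e/\sqrt{TC}$ with fair signs. The diagonal path shows that $Y\in\mathcal B$. Since $e^2\le TC\sigma^2$,

$$\kappa=\Big(\frac{1+\exp(-e^2/(2TC\sigma^2))}{2}\Big)^{TC}\le\exp(-e^2/8\sigma^2).$$

So $\log N^*\ge e^2/8\sigma^2-\log864$. These two bounds and $N^*\ge1$ prove the lower bound of the theorem.

### B.2 Upper Bound

**Describing a warp.** Partition the samples into *blocks* $I_b=\{j:\lfloor\tau_j\rfloor=b\}$, for $0\le b\le B=\lfloor\tau_T\rfloor$. Each block is a nonempty interval, and the squared increments inside it sum to less than $\sigma^2$.

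Fix $y\in\mathcal B$, with $S,\phi,u$ as in Lemma 3.2. Call a block *marked* if it meets $S$. Call it *active* if it is marked or contains some $j<T$ with $u_{j+1}\ne u_j$. Let $b_1<\dots<b_n$ be the active blocks, and put

$$b_0=-1,\qquad g_l=b_l-b_{l-1},\qquad G=\sum_{l=1}^n\log(1+g_l)\ge n\log2.$$

The *description* of $y$ lists the gaps $g_l$ and one word in $\{-w,\dots,w\}^{2w+1}$ for each active block. The word records $u$ at the first $w$ samples of the block, at its last $w$ samples, and at the next sample after it. Missing entries are padded with zeros.

Since $u_1=0$, the description determines $u_j$ unless $j$ lies in an active block with at least $w$ samples of that block on each side. Define a centre by $\mu_j=x_j$ at these exceptional positions and $\mu_j=x_{\phi(j)}$ elsewhere. At an exceptional position,

$$|x_{\phi(j)}-x_j|^2\le w\sum_{i=j-w}^{j+w-1}a_i.$$

These increments lie inside the block, and each is counted at most $2w$ times. With Lemma 3.2(a),

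$$\|y-\mu\|^2\le2e^2+4w^2\sigma^2n.\tag{1}$$

**Sampling a description.** At each stage, stop with probability $1/2$. Otherwise draw a gap $g\ge1$ with probability $1/(g(g+1))$, together with a uniform word. Decode invalid descriptions as $x$. This gives a distribution on finitely many centres, and the centre $\mu$ above satisfies

$$\log\frac1{\mathrm{mass}(\mu)}\le(n+1)\log2+2G+n(2w+1)\log(2w+1).\tag{2}$$

By (1), (2) and Lemma 3.1(b), it remains to show that every $y\in\mathcal B$ has

$$G=O\big(w(1+\Lambda+e^2/\sigma^2)\big).\tag{3}$$

**Bounding the description.** If $S$ is empty, the path is diagonal and $G=0$. Otherwise let $m_1<\dots<m_q$ be the marked blocks. Put $m_0=-1$, $m_{q+1}=B+1$ and $d_l=m_{l+1}-m_l$.

By Lemma 3.2(a), $u$ can increase only in blocks within $w$ of a marked block. The range $(m_l,m_{l+1}]$ has at most $2w+1$ blocks within $w$ of $m_l$ or $m_{l+1}$. Its other blocks form an interval on which $u$ is nonincreasing, so at most $2w$ of them are active. Every active block in this range has gap at most $d_l$. Hence

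$$G\le(4w+1)\sum_{l=0}^q\log(1+d_l).\tag{4}$$

Choose one element of $S$ in each marked block. Their clock values divide $[0,\tau_T]$ into intervals of lengths $\delta_0,\dots,\delta_q$. Each length is a sum of piece roughnesses and clock steps at cuts. Subadditivity of $t\mapsto\log(1+t)$ and Lemma 3.2(b) give

$$W:=\sum_{l=0}^q\log(1+\delta_l)\le H(S)+\sum_{i\in S}\frac{a_i}{\sigma^2}\le2\Lambda+\frac{4e^2}{\sigma^2}.$$

For $1\le l\le q-2$, we have $m_{l+2}\ge m_l+2$, so $\delta_l+\delta_{l+1}\ge1$. It follows that $(q-2)\log2\le2W$. Finally, $d_l\le\delta_l+2$, so

$$\sum_{l=0}^q\log(1+d_l)\le W+(q+1)\log3=O(1+W).$$

Substituting in (4) proves (3) and the theorem. ∎

## C Proof of Theorem 3.4

Here "w.h.p." means with probability tending to one. Constants may depend on the fixed parameters. None of the events below depends on $w$.

**Preliminary estimates.** Let $n(t)=\#\{i:|\xi_i|\le t\}$ and $Z(t)=\sum_ia_i1\{|\xi_i|\le t\}$. As $t\to0$, the density assumptions give

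$$\mathbb En(t)\sim\theta Tt^C,\qquad \mathbb EZ(t)\sim\frac C{C+2}\theta Tt^{C+2}.\tag{5}$$

By $L$-dependence, the variances are $O(Tt^C)$ and $O(Tt^{C+4})$. Both variables are therefore asymptotic to their means w.h.p. when $Tt^C\to\infty$. For $i\ne j$,

$$\Pr(|\xi_i|\le t,\ |\xi_j|\le t)=O(t^{2C}).\tag{6}$$

Bounded densities also keep $\mathbb E\min(a_i,1)$ bounded away from zero. Apply Hoeffding's inequality to every $(L+1)$-th increment of an interval, and take a union bound over intervals. We obtain $c_0>0$ such that, w.h.p., every interval $I$ of at least $\log^2T$ increments satisfies

$$\sum_{i\in I}\min(a_i/\sigma^2,1)\ge\frac{\sum_{i\in I}\min(a_i,1)}{\max(1,\sigma^2)}\ge\frac{c_0|I|}{\max(1,\sigma^2)}\quad\text{for all }\sigma>0.\tag{7}$$

**Part (a).** Put $t=(\log T/T)^{1/C}$ and $F=\{i:|\xi_i|\le t\sqrt{k+1}\}$. By (5), w.h.p. $n(t)\ge k+1$ and $|F|=O(\log T)$. In particular, $2e_{k+1}^2\le(k+1)t^2$.

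By (6), the expected number of pairs in $F$ within distance $T/\log^3T$ is $O(1/\log T)$. The expected number of elements that close to $T$ is $O(1/\log^2T)$. So w.h.p. there are none of either kind.

Let $e<e_{k+1}$, and let $S$ be the merge set of a path of cost at most $e^2$. Each singleton of $S$ is affordable, so $S\subseteq F$. Thus $S$ has no consecutive elements and is itself affordable, which forces $|S|\le k$. Lemma 3.2(c) leaves at most $(k+1)(|F|T)^k$ paths. Apply Lemma 3.1(b) with their centres $x\circ\phi$, uniform weights and $\rho=e/\sigma=O(1)$. This gives $N^*=O((T\log T)^k)$.

If $k\ge1$ and $e\ge e_k$, the $k$ smallest increments form an affordable subset of $F$. By (7), the piece after each has roughness $\Omega(T/\log^3T)$. Lemma B.1 gives $N^*=\Omega((T/\log^3T)^k)$. For $k=0$, use $N^*\ge1$.

**Upper bound in (b).** Define $t_*$ by $\frac C{C+2}\theta Tt_*^{C+2}=2e^2$. Then

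$$K=\theta Tt_*^C,\qquad t_*^{-2}=\Theta(K),\qquad \log(T/K)=\frac C{C+2}\log T+O(1).$$

Let $S$ be any merge set as in Lemma 3.2. First remove the indices with $|\xi_i|>t_*\log T$. Since $\sum_Sa_i\le4e^2$, there are $O(K/\log^2T)$ of them.

Next remove those $i$ for which both $|\xi_i|$ and $|\xi_{i+1}|$ are at most $t_*\log T$. By (6), the expected number of such indices in the whole series is $O(K^2\log^{2C}T/T)$. So there are $o(K)$ of them w.h.p.

The remaining set $S'$ has no consecutive elements and is therefore affordable. Hence

$$|S'|t_*^2\le2e^2+\sum_i(t_*^2-a_i)_+=2e^2+t_*^2n(t_*)-Z(t_*).$$

By (5), w.h.p. all such merge sets satisfy $|S|\le(1+o(1))K$.

The number of sets $S$ with $\sum_Sa_i\le4e^2$ is at most

$$\exp(4e^2/t_*^2)\prod_i\big(1+\exp(-a_i/t_*^2)\big).$$

Since $\mathbb E\exp(-a_i/t_*^2)=O(t_*^C)$, the logarithm of this bound has expectation $O(K)$. It is therefore at most $K\sqrt{\log T}$ w.h.p.

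By Lemma 3.2(c), a set of size $s\ge1$ belongs to at most $(6T/s)^s$ paths, and this bound increases in $s\le T$. The logarithm of the number of paths is thus at most $(1+o(1))K\log(T/K)$. Lemma 3.1(b), applied as in part (a), proves the upper bound.

**Lower bounds in (b) and (c).** Fix a small $\varepsilon>0$ and put $t=(1-\varepsilon)t_*$. Call $i$ *cheap* if $|\xi_i|\le t$. By (5), w.h.p. $Z(t)\le2e^2$, so every set of cheap indices is affordable.

Divide the increments into alternating *search intervals* of length $\lceil\varepsilon T/K\rceil$ and *buffers* of length $\lceil\varepsilon^2T/K\rceil$. Discard a final incomplete pair. Form $S$ by taking one cheap index from each search interval that has one.

There are $O(K/\varepsilon)$ search intervals, and they cover all but $O(\varepsilon T)$ indices. In expectation they contain $(1-O(\varepsilon))K$ cheap indices. By (6), each contains $O(\varepsilon^2)$ pairs of cheap indices in expectation. Bonferroni's inequality gives $\mathbb E|S|\ge(1-O(\varepsilon))K$.

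For large $T$, the buffers are longer than $L$, so the search intervals are independent. Chebyshev's inequality then gives $|S|\ge(1-O(\varepsilon))K$ w.h.p.

The piece following each cut contains a whole buffer. By (7), for all $l\ge1$ and all $\sigma>0$,

$$\lambda_l\ge\frac{c_0\varepsilon^2T}{K\max(1,\sigma^2)}.$$

For fixed $\sigma$, the second term of the maximum in Lemma B.1 gives

$$\log N^*\ge(1-O(\varepsilon))K\big(\log(T/K)-O_\varepsilon(1)\big).$$

Letting $\varepsilon\to0$ proves (b). For (c), keep $\varepsilon$ fixed and use the first term of the maximum. The inequalities $\log(1+s)\ge(\log2)\min(s,1)$ and $K\le T$ finish the proof. ∎

## D Extension to Arbitrary Warping Windows

**Theorem D.1.** *For every $x,w,\sigma$ and $0\le e\le\sigma\sqrt{TC}$, one can compute an integer $D\ge0$ in $\mathrm{poly}(T,C)$ arithmetic operations such that*

$$c\Big(1+D+\frac{e^2}{\sigma^2}\Big)\le1+\log N^*\le c'\Big((1+D)\log T+\frac{e^2}{\sigma^2}\Big).$$

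*The constants $c,c'>0$ depend only on $\alpha$.*

*Proof.* **The graph.** Use a node $(j,i)$ to mean that column $j$ of an alignment ends at row $i$. The source is $(0,0)$ and the sink is $(T,T)$. Add an edge from $(j-1,i')$ to $(j,i)$ for each $l\in\{i',i'+1\}$ with $1\le l\le i$ and $|l-j|,|i-j|\le w$. Its *label* is the mean of $x_l,\dots,x_i$. Its *cost* is their total squared deviation from that mean. Delete nodes that cannot reach the sink.

Routes from source to sink correspond to alignment paths. Aligning $y$ along a route costs the route's cost plus $\sum_jn_j|y_j-\text{label}_j|^2$, where $n_j\ge1$ counts the cells in column $j$. So the label sequences of routes of cost at most $e^2$ lie in $\mathcal B$, and every point of $\mathcal B$ is within distance $e$ of one of them.

A *segment* is a nonempty sequence of consecutive edges. Call two segments over the same columns *far* if their labels $\mu_j,\mu'_j$ satisfy

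$$\sum_j\big\lfloor T|\mu_j-\mu'_j|^2/\sigma^2\big\rfloor\ge T.$$

Far segments have label distance at least $\sigma$. Other pairs have distance less than $\sqrt2\sigma$.

**The recursion.** Let $V_0(v)$ be the least cost from $v$ to the sink. Given $V_h$, the *$h$-value* of a segment is its cost plus $V_h$ at its last node. Fix a segment $g_h(v,j)$ of least $h$-value from $v$ to each later column $j$.

Let $V_{h+1}(v)$ be the least $h$-value, over all $j$, of a segment from $v$ to column $j$ that is far from $g_h(v,j)$. An empty minimum is $\infty$. By induction, $V_h(v)=\infty$ when fewer than $h$ columns remain. Define

$$D=\max\{h:V_h(\text{source})\le e^2\}.$$

Each minimization is a shortest-path problem with an additional counter capped at $T$. Hence $D$ is computable in polynomial time.

**Lower bound.** Put $\vartheta=(1+\exp(-1/32))/2$. We claim that if $V_h(v)\le b<\infty$, then some random route from $v$ to the sink always costs at most $b$ and has labels $Y$ satisfying

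$$\mathbb E\exp(-\|Y-z\|^2/8\sigma^2)\le\vartheta^h\quad\text{for every }z.$$

The case $h=0$ is immediate. If $V_{h+1}(v)\le b$, there are two far segments from $v$, each of $h$-value at most $b$. Choose one by a fair coin and continue by induction with the remaining budget. At least one of them has distance at least $\sigma/2$ from $z$ on their common columns. This supplies the extra factor $\vartheta$.

Thus $\kappa\le\vartheta^D$ in Lemma 3.1(a). Combining this with the Euclidean bound in Appendix B.1 proves the lower bound.

**Upper bound.** Take a route $v_0,\dots,v_T$ of cost at most $e^2$. Let $b_j$ be its remaining cost at $v_j$, and put $h_j=\max\{h:V_h(v_j)\le b_j\}$. Then $h_j\ge0$ and $h_0\le D$.

We encode the route in rounds, starting at $j=0$. Let $j'\ge j$ be the last column with $h_{j'}\ge h_j$. If $j'>j$, the route's segment from $v_j$ to $v_{j'}$ has $h_{j'}$-value at most $b_j$. It cannot be far from $g_{h_{j'}}(v_j,j')$. Otherwise $V_{h_{j'}+1}(v_j)\le b_j$, contradicting the definition of $h_j$.

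Record $j'$ and $h_{j'}$. If $j'<T$, also record the next edge and start a new round at $j'+1$. The starting value of $h$ strictly decreases, so there are at most $D+1$ rounds. Each record has $T^{O(1)}$ possible values.

Concatenate the labels of the segments $g_{h_{j'}}(v_j,j')$ and of the recorded edges. The result is determined by the records and lies within $\sigma\sqrt{2(D+1)}$ of the route's labels. Thus $T^{O(D+1)}$ centres cover $\mathcal B$ at distance $e+\sigma\sqrt{2(D+1)}$. Lemma 3.1(b) with uniform weights completes the proof. ∎
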